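\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks[2]

\title[Truncations in arbitrary bases]{On the spectral measures of truncations of random unitary matrices in arbitrary bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Meckes and Stewart showed that the spectral measures of the large $m\times m$ truncations of an $n\times n$ Haar unitary matrix are simultaneously close to the Petz--R\'effy laws. We determine how far this uniformity extends when the orthonormal basis may also vary. Let $k=n-m$. With probability tending to one, for every $k$ the largest bounded-Lipschitz distance over all bases is of order $\min\{1,k/\sqrt{\log n}\}$. If $k\to\infty$ and $k=o(n)$, it is asymptotic in probability to $\Phi(k/\sqrt{\log n})$, where $\Phi$ is given by the large deviation rate function of the sine process and $\Phi(c)=\pi c/\sqrt8$ for $c\le1/\sqrt2$. If $k=o(n)$ and $k/\sqrt{\log n}$ has a limit, we identify all limiting spectral measures that a choice of basis can produce. The examples come from an approximate converse to an interlacing inequality, proved by constructing polynomials with no zeros in the bidisc.
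\end{abstract}

\maketitle

\section{Introduction}

Consider a Haar-distributed matrix $U\in\mathbb{U}(n)$ and a subspace $E\subset\C^n$ of dimension $m=n-k$, where $1\le k<n$. The compression $U_E$ is obtained by restricting $U$ to $E$ and projecting orthogonally back onto $E$. Equivalently, it is the top-left $m\times m$ block of $U$ in an orthonormal basis whose first $m$ vectors span $E$. We write $\hat\mu_E$ for the empirical spectral measure of $\sqrt{n/m}\,U_E$, and $\alpha=m/n$.

When $E$ is fixed, the joint density of the eigenvalues was found by \.Zyczkowski and Sommers \cite{ZS}. Petz and R\'effy \cite{PR} showed that the limiting spectral measure is the law $\mu_\alpha$ with density
\[
\frac{1-\alpha}{\pi(1-\alpha|z|^2)^2},\qquad |z|<1.
\]
Meckes and Stewart \cite{MS} made this quantitative, using the Coulomb transport inequality of \cite{CHM}. Their Theorem 2 treats the truncations in a fixed basis all at once. It gives, for instance, that almost surely for large $n$,
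\begin{equation}\label{E:MS}
d_{BL}(\hat\mu_{\C^m},\mu_\alpha)\le48\sqrt{\frac{2\pi\log m}{m}}\qquad\text{for all }\frac ne\le m<n.
\end{equation}
They later proved rigidity estimates for individual eigenvalues \cite{MS2}. Rates without the logarithm are now known for Ginibre and random normal matrices; see \cite{Jal,GA} and the references there.

The purpose of this paper is to determine how far the uniformity in \eqref{E:MS} can be taken. The bound holds in every basis chosen in advance, and we ask what holds in all bases at once. That is, we study
\[
\Delta_{n,k}=\max_{\dim E=n-k}d_{BL}(\hat\mu_E,\mu_\alpha).
\]
For a Hermitian matrix, Cauchy interlacing shows that no compression of codimension $o(n)$ changes the limiting spectral measure, and Fan and Pall \cite{FP} proved that interlacing is the only constraint on the eigenvalues. Compressions of unitary matrices need not be normal, and less is known. Malamud \cite{Mal} solved the inverse eigenvalue problem for normal matrices in codimension one; see \cite{DW} and its references for partial results in higher codimension. We know of no published estimate of $\Delta_{n,k}$. Our first result gives its order for every $k$.

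\begin{thm}\label{T:order}
There is an absolute constant $C$ such that, with probability tending to one as $n\to\infty$,
\[
\frac1C\min\left\{1,\frac{k}{\sqrt{\log n}}\right\}\le\Delta_{n,k}\le C\min\left\{1,\frac{k}{\sqrt{\log n}}\right\}\qquad\text{for all }1\le k<n.
\]
\end{thm}

Thus the Petz--R\'effy law holds uniformly over all bases, in probability, if and only if $n-m=o(\sqrt{\log n})$. Already for $m=n-1$, the rate in \eqref{E:MS} must be replaced by $1/\sqrt{\log n}$.

To describe the transition, let $\mathcal S_s$ be the number of points in $[0,s]$ of the sine process of unit intensity. By the large deviation principle of Holcomb and Valk\'o \cite[Theorem 1]{HV}, together with the gap asymptotics of \cite{Wid} when $\rho=0$,
\begin{equation}\label{E:LDP}
\lim_{s\to\infty}s^{-2}\log\P[\mathcal S_s\le\rho s]=-J(\rho),\qquad0\le\rho\le1.
\end{equation}
In their notation $J(\rho)=8\pi^2I_{\rm Sine}(\rho/2\pi)$, which is explicit in terms of elliptic integrals. The function $J$ is continuous and strictly decreasing, with $J(0)=\pi^2/8$, and $J(\rho)=o((1-\rho)^2)$ as $\rho\to1$ \cite[Proposition 20]{HV}. Define
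\[
\Phi(c)=\min_{0\le\rho\le1}\left\{\rho+c\sqrt{J(\rho)}\right\}\quad(0\le c<\infty),\qquad\Phi(\infty)=1.
\]
Then $\Phi$ is continuous and nondecreasing on $[0,\infty]$, and $\Phi(c)<1$ for finite $c$.

\begin{thm}\label{T:profile}
Let $Z_{n,k}$ be the largest algebraic multiplicity of the eigenvalue $0$ among compressions of $U$ of codimension $k$. If $k=k_n\to\infty$ and $k=o(n)$, then
\[
\frac{\Delta_{n,k}}{\Phi(k/\sqrt{\log n})}\longrightarrow1\qquad\text{and}\qquad\frac{Z_{n,k}}{n\,\Phi(k/\sqrt{\log n})}\longrightarrow1
\]
in probability. Moreover, $\Phi(c)=\pi c/\sqrt8$ for $0\le c\le1/\sqrt2$.
\end{thm}

We can also say exactly which measures arise. Let $\D$ be the open unit disc, $\T$ the unit circle, and $P(\zeta,w)=(1-|\zeta|^2)/|w-\zeta|^2$ the Poisson kernel.

\begin{thm}\label{T:set}
Suppose that $k=k_n=o(n)$ and $k/\sqrt{\log n}\to c\in[0,\infty]$. Let $\cM_c$ be the set of probability measures $\nu$ on $\overline\D$ such that
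\begin{equation}\label{E:Mc}
\int\zeta^l\,d\nu(\zeta)=0\ \text{ for all }l\ge1,\qquad\int_\D P(\zeta,w)\,d\nu(\zeta)\le\Phi(c)\ \text{ for all }w\in\T.
\end{equation}
Then the Hausdorff distance, with respect to $d_{BL}$, between $\{\hat\mu_E:\dim E=n-k\}$ and $\cM_c$ tends to $0$ in probability.
\end{thm}

For $k=o(n)$ the law $\mu_\alpha$ tends to the uniform measure on $\T$, and there are three regimes.
\begin{enumerate}
\item $k=o(\sqrt{\log n})$. The uniform measure on $\T$ is the only limit. If also $k\to\infty$, then $\Delta_{n,k}\sim\pi k/\sqrt{8\log n}$. The constant comes from the largest gaps between eigenvalues of $U$, whose angular size is asymptotically $\sqrt{32\log n}/n$ \cite{BB}. For bounded $k$ we obtain the order of $\Delta_{n,k}$ but not the constant.
\item $k\sim c\sqrt{\log n}$ with $0<c<\infty$. A proportion $\Phi(c)\in(0,1)$ of the eigenvalues, and no more, can be moved away from the circle. The largest possible atom at a point $\zeta\in\D$ has mass $\Phi(c)\frac{1-|\zeta|}{1+|\zeta|}$.
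\item $k/\sqrt{\log n}\to\infty$. The second condition in \eqref{E:Mc} follows from the first. In particular, every rotation-invariant law on $\overline\D$ is a limit.
\end{enumerate}

The upper bounds follow from an interlacing inequality (Lemma \ref{L:interlace}), applied to arcs which contain unusually few eigenvalues of $U$. Most of the work goes into showing that, for Haar matrices and $k\to\infty$ with $k=o(n)$, there is asymptotically no other obstruction. We split most or part of the spectrum of $U$ into classes, each of which is a slightly perturbed lattice with rare defects. The defects are then removed one interlacing step at a time, as in the theorem of Fan and Pall, at the cost of one dimension per step (Proposition \ref{P:main}).

\medskip
\noindent{\bf Definitions and notation.} The distance $d_{BL}(\mu,\nu)$ is the supremum of $|\int f\,d\mu-\int f\,d\nu|$ over $1$-Lipschitz functions with $|f|\le1$. We write $\sigma$ for the uniform probability measure on $\T$. The harmonic measure $\omega_\zeta$ is $P(\zeta,\cdot)\sigma$ for $\zeta\in\D$ and $\delta_\zeta$ for $\zeta\in\T$. It depends weakly continuously on $\zeta$, and the first condition in \eqref{E:Mc} says that $\int\omega_\zeta\,d\nu=\sigma$. The \emph{length} of an arc $I\subset\T$ is $|I|=n\sigma(I)$, and $\cN(I)$ is the number of eigenvalues of $U$ in $I$. A \emph{grid arc} is one whose endpoints are $n$th roots of unity. ``With high probability'' means with probability tending to one. Constants $C$ may change from line to line and may depend on parameters declared to be fixed.

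The eigenvalues $\lambda_1,\dots,\lambda_n$ of $U$ form a determinantal process with Hermitian kernel. For such a process, the number of points in a set is distributed as a sum of independent Bernoulli variables, whose means are the eigenvalues of the restricted kernel \cite{HKPV}. The process is also negatively associated \cite[Section 3]{Lyo}: if events depend on disjoint sets and are all increasing or all decreasing, then the probability of their intersection is at most the product of their probabilities.

We will use two further known results. The first is the monotone form of the strong Szeg\H o theorem; see \cite{Joh} or \cite[Sections 2.1 and 6.1]{Sim}.

\begin{lemma}\label{L:szego}
Let $f:\T\to\R$ be continuous, with $v(f):=\sum_{l\in\Z}|l||\hat f(l)|^2<\infty$, and let $X=\sum_jf(\lambda_j)-n\int f\,d\sigma$. Then $\E e^X\le e^{v(f)/2}$. Consequently $\P[\pm X\ge y]\le e^{-y^2/(2v(f))}$ for $y>0$.
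\end{lemma}

The second is \cite[Proposition 3.1 and Theorem 3.2]{GKVW}, which builds on work of Kummert.

\begin{lemma}\label{L:det}
Let $R(z,y)$ be a polynomial of bidegree $(m,k)$ with no zeros in $\D^2$. Suppose that $R(0,0)=1$ and that the coefficient of $z^my^k$ has modulus one. Then $R(z,y)=\det(I-W^*(zI_m\oplus yI_k))$ for some $W\in\mathbb U(m+k)$.
\end{lemma}

\section{Proofs of the Main Results}

We begin with the facts about the spectrum of $U$ that will be needed.

\begin{lemma}\label{L:cue}
For fixed values of the parameters, each of the following holds with high probability.
\begin{enumerate}
\item[(a)] Every arc satisfies $\big|\cN(I)-|I|\big|\le\sqrt n$.
\item[(b)] Given $\epsilon>0$, every arc with $|I|\le1$ satisfies $\cN(I)\le\epsilon\sqrt{\log n}$.
\item[(c)] Given $\rho\in[0,1]$ and $t>0$ with $t^2J(\rho)<1$, every arc of length $n/\log^3n$ contains an arc $I$ with $|I|=t\sqrt{\log n}$ and $\cN(I)\le\rho|I|$.
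\item[(d)] Given $0<c<\infty$ and $0<\rho<\Phi(c)$, every arc satisfies $\cN(I)\ge\rho|I|-c\sqrt{\log n}$.
\item[(e)] Given $0<\rho<1$ and $A\ge1$, call $I$ \emph{sparse} if $\cN(I)<\rho|I|-(\log n)^{1/4}$. Within any arc of length $\log^An$, the union of all sparse arcs can be covered by $C\log n$ arcs of length $2\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use repeatedly that $|\sum_l|l|\hat f(l)\overline{\hat g(l)}|\le\|f\|_2\|g'\|_2$, with norms in $L^2(\sigma)$.

For (a), bound the indicator of a grid arc above and below by trapezoids with ramps of length one. These have $v(f)\le C\sqrt n$, so Lemma \ref{L:szego} and a union bound over grid arcs suffice.

For (b), fix a grid arc $I$ of length $2$. Let $f_j$ equal $1$ on $I$ and decrease linearly to $0$ over a length $2^j$ on each side. Since $\|f_i\|_2\|f_j'\|_2\le C2^{(i-j)/2}$, the average $f$ of $f_1,\dots,f_T$ has $v(f)\le C/T$. Hence
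\[
\P\big[\cN(I)>\epsilon\sqrt{\log n}\big]\le\exp\big\{-T(\epsilon\sqrt{\log n}-C2^T)^2/C\big\}\le n^{-2}
\]
for a large fixed $T$ and all large $n$. There are $n$ such arcs.

Two further estimates are needed for the other parts. For fixed $\rho<1$, a trapezoid supported in $I$ with ramps of length $(1-\rho)|I|/2$ has $v(f)\le C$, so
\begin{equation}\label{E:crude}
\P\big[\cN(I)\le\rho|I|\big]\le e^{-|I|^2/C}.
\end{equation}
Also, if $|I|=s\le\log n$, then
\begin{equation}\label{E:TV}
d_{TV}(\cN(I),\mathcal S_s)\le Cs^2/n^2.
\end{equation}
Indeed, with $u=x-y$, the difference of the two kernels on $[0,s]$ is
\[
\frac{\sin\pi u}{n\sin(\pi u/n)}-\frac{\sin\pi u}{\pi u}=\sum_{j\ge1}\frac{c_j}{n^{j+1}}u^j\sin\pi u,\qquad\sup_j|c_j|<\infty,
\]
and $u^j\sin\pi u$ is a sum of $2^{j+1}$ rank-one kernels of trace norm at most $s^{j+1}$. The difference thus has trace norm at most $Cs^2/n^2$. By Lidskii's inequality this bounds the $\ell^1$ distance between the two sequences of Bernoulli means, which gives \eqref{E:TV}.

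For (c), divide $\T$ into $\lceil2\log^3n\rceil$ equal pieces. Each contains at least $n/\log^4n$ disjoint arcs of length $t\sqrt{\log n}$. By \eqref{E:LDP} and \eqref{E:TV}, each of these satisfies $\cN(I)\le\rho|I|$ with probability at least $n^{-1+\epsilon}$, for some $\epsilon>0$. By negative association, the probability that none of them in a given piece does so is at most $\exp(-n^\epsilon/\log^4n)$.

For (d), fix $\rho'\in(\rho,\Phi(c))$. By definition, $\sqrt{J(x)}\ge(\Phi(c)-x)/c$. Applying \eqref{E:LDP} on a fine finite set of values of $x$ and using monotonicity gives, for all large $s$,
\[
\P[\mathcal S_s\le xs]\le\exp\{-s^2(\rho'-x)^2/c^2\}\qquad\text{for all }x\in[0,\rho].
\]
An arc violating (d) contains a grid arc of length $s\ge c\sqrt{\log n}-2$ with at most $\rho s-c\sqrt{\log n}+2$ eigenvalues. For a given grid arc with $s\le\log n$, this has probability at most
\[
\exp\big\{-\big((\rho'-\rho)s+c\sqrt{\log n}-2\big)^2/c^2\big\}+Cs^2/n^2\le n^{-1-\epsilon}
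\]
for some $\epsilon>0$. There are at most $n\log n$ such arcs, and longer arcs are handled by \eqref{E:crude}.

For (e), a sparse arc $I$ contains a grid arc of length $s\ge|I|-2\ge(\log n)^{1/4}-2$ with at most $\rho s$ eigenvalues. By \eqref{E:crude}, with high probability no sparse arc is longer than $\log n$. Divide $\T$ into blocks of length between $\log n$ and $2\log n$, and call a block bad if it meets a sparse arc of length at most $\log n$. This is a decreasing event, depending on the block and its two neighbors, and by \eqref{E:crude} its probability is at most $e^{-\sqrt{\log n}/C}$. Among any $5\lceil\log n\rceil$ blocks there are $\lceil\log n\rceil$ for which these triples of blocks are disjoint. So the probability that some $\lceil\log^An\rceil$ consecutive blocks include $5\lceil\log n\rceil$ bad ones is at most
\[
n\big(\lceil\log^An\rceil e^{-\sqrt{\log n}/C}\big)^{\lceil\log n\rceil}\longrightarrow0.\qedhere
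\]
\end{proof}

The next lemma replaces Cauchy interlacing. Its proof is the usual argument bounding the spectral shift of a rank-$k$ perturbation. For $k=1$ it reflects the known description of unitary dilations by Blaschke products \cite{GW}.

\begin{lemma}\label{L:interlace}
If $E$ has codimension $k$ and $z_1,\dots,z_m$ are the eigenvalues of $U_E$, then
\[
\sum_{j=1}^m\omega_{z_j}(I)\le\cN(I)+k\qquad\text{for every arc }I.
\]
\end{lemma}

\begin{proof}
By Jacobi's formula for complementary minors, $\det(I-zU_E^*)/\det(I-zU^*)$ is the determinant of the compression of $(I-zU^*)^{-1}$ to $E^\perp$. For $z\in\D$ this $k\times k$ matrix has positive definite real part. The ratio therefore has a continuous argument with values in $(-k\pi/2,k\pi/2)$. For $0<\tau<1$ and $|\zeta|\le1$,
\[
\frac d{d\theta}\arg(1-\tau\bar\zeta e^{\ii\theta})=\frac12-\frac12P(\tau\zeta,e^{\ii\theta}).
\]
Integrating over $I$ and dividing by $\pi$ gives
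\[
-k\sigma(I)-\sum_j\omega_{\tau z_j}(I)+\sum_j\omega_{\tau\lambda_j}(I)\ge-k.
\]
Letting $\tau\to1$ proves the claim when no endpoint of $I$ is one of the $z_j$ or $\lambda_j$. The general case follows by approximation.
\end{proof}

We record two consequences. First,
\[
\mu_\alpha\{|z|\le t\}=\frac{(1-\alpha)t^2}{1-\alpha t^2}\le\min\left\{t^2,\frac{k}{n(1-t)}\right\},
\]
and integrating over $t\in(0,1)$ gives
\begin{equation}\label{E:mualpha}
d_{BL}(\mu_\alpha,\sigma)\le\int(1-|z|)\,d\mu_\alpha\le\min\big\{\tfrac13,\,2\sqrt{k/n}\big\}.
\end{equation}
Assume $k\le n/2$ and the event in Lemma \ref{L:cue}(a). Lemma \ref{L:interlace}, applied to an arc and its complement, shows that $\sum_j\omega_{z_j}$ and $n\sigma$ differ by at most $2k+\sqrt n$ on every arc. Hence
\begin{equation}\label{E:bal}
d_{BL}\Big(\frac1m\sum_j\omega_{z_j},\sigma\Big)\le C\sqrt{k/n}.
\end{equation}
Define
\[
P_E(w)=\frac1n\sum_{j:\,|z_j|\le1-1/\log^2n}P(z_j,w),
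\]
so that $n\int P_E\,d\sigma$ is the number of terms in the sum. Since $\int|w-\zeta|^2d\omega_\zeta(w)=1-|\zeta|^2$, we have $d_{BL}(\delta_\zeta,\omega_\zeta)\le\sqrt{1-|\zeta|^2}$. Rescaling by $\sqrt{n/m}$ moves each eigenvalue by at most $k/m$, and so
\begin{equation}\label{E:upper1}
d_{BL}(\hat\mu_E,\mu_\alpha)\le\int P_E\,d\sigma+\frac2{\log n}+C\sqrt{k/n}.
\end{equation}

Second, $P_E$ varies by a factor $1+O(1/\log n)$ on arcs of length $n/\log^3n$. Apply Lemma \ref{L:interlace} to the arcs given by Lemma \ref{L:cue}(c). For fixed $\rho,t$ with $t^2J(\rho)<1$, it follows that with high probability, for all $k$ and $E$,
\begin{equation}\label{E:upper2}
\max_\T P_E\le\Big(1+\frac C{\log n}\Big)\Big(\rho+\frac k{t\sqrt{\log n}}\Big).
\end{equation}

We now turn to the construction of subspaces. Call $Q(z,w)$ \emph{admissible} if it is a polynomial in $z$ and $zw$, with $Q(0,0)=1$, and has no zeros in $\overline\D\times\{0\}$ or in $\T\times\overline\D$.

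\begin{lemma}\label{L:realize}
Let $V\in\mathbb U(N)$, $b(z)=\det(I-zV^*)$ and $1\le k<N$. Let $Q$ be admissible, with $\deg_zQ\le N-k$ and $\deg_wQ\le k-1$. Suppose that $\re(Q(z,1)/b(z))=\frac12$ at the points of $\T$ where $b\ne0$. Then there is a subspace $E$ of codimension $k$ with $\det(I-zV_E^*)=Q(z,0)$.
\end{lemma}

\begin{proof}
Let $\vartheta$ be the leading coefficient of $b$, so that $b=\vartheta z^N\bar b$ on $\T$. Define the polynomials
\[
\widehat Q(z,y)=Q(z,y/z),\qquad R(z,y)=\widehat Q(z,y)+\vartheta z^{N-k}y^k\,\overline{\widehat Q(1/\bar z,1/\bar y)}.
\]
For $z\in\T$, the ratio of the second term of $R$ to the first is holomorphic in $y\in\overline\D$, unimodular for $y\in\T$, and zero at $y=0$. Hence $R$ has no zeros in $\T\times\D$. The number of zeros of $R(\cdot,y)$ in $\D$ is therefore independent of $y\in\D$, and it is zero because $R(z,0)=Q(z,0)$.

The coefficient of $z^{N-k}y^k$ in $R$ is $\vartheta$, so Lemma \ref{L:det} provides $W\in\mathbb U(N)$. On $\T$ we have $R(z,z)=2b\re(Q(z,1)/b)=b$, so $W$ is unitarily equivalent to $V$. Setting $y=0$ shows that the top-left block of $W$ of size $N-k$ is the required compression.
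\end{proof}

Polynomials of low degree satisfying the condition on $Q(z,1)$ come from positive quadrature formulas. Results like the following are well known (compare \cite{MNW}); we include a proof because we need the estimate on the weights.

\begin{lemma}\label{L:quad}
Let $\lambda_1,\dots,\lambda_N$ be any distinct points of $\T$. Let $I_1,\dots,I_N$ be a partition of $\T$ into nondegenerate arcs, with every point of $I_i$ within angle $\epsilon$ of $\lambda_i$. Let $d\ge1$ be an integer with $48d\epsilon\le1$. Then there are weights $p_i$ with $|p_i/\sigma(I_i)-1|\le24d\epsilon$ such that the polynomial
\[
r(z)=b(z)\sum_i\frac{p_i}{1-\bar\lambda_iz},\qquad\text{where }b(z)=\prod_i(1-\bar\lambda_iz),
\]
has $r(0)=1$, has degree at most $N-d-1$, has no zeros in $\overline\D$, and satisfies $\re(r/b)=\frac12$ on $\T\setminus\{\lambda_i\}$.
\end{lemma}

\begin{proof}
Let $G$ be the de la Vall\'ee Poussin kernel, which has degree at most $2d$, $\|G\|_1\le3$, and $\hat G(l)=1$ for $|l|\le d$. Bernstein's inequality gives $\|G'\|_1\le6d$. For $u\in L^\infty(\T)$ put
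\[
\nu_u=\sum_i\Big(\int_{I_i}u\,d\sigma\Big)\delta_{\lambda_i},\qquad Su=G*(\nu_u-u\sigma).
\]
Then $\|Su\|_\infty\le2\epsilon\|G'\|_1\|u\|_\infty\le12d\epsilon\|u\|_\infty$. So $u+Su=1$ has a real solution with $\|u-1\|_\infty\le24d\epsilon$. Let $p_i=\int_{I_i}u\,d\sigma>0$. Taking Fourier coefficients gives $\sum p_i=1$ and $\sum p_i\lambda_i^l=0$ for $1\le l\le d$. Hence $r/b=O(z^{-d-1})$ at infinity. The remaining claims hold because $r(\lambda_i)\ne0$ and $\re(1-\bar\lambda_iz)^{-1}\ge\frac12$ on $\overline\D\setminus\{\lambda_i\}$, with equality on the circle.
\end{proof}

The following notation describes the eigenvalues that we wish to create. Fix $\zeta_1,\dots,\zeta_q\in\D$, not necessarily distinct, with $\zeta_1=0$. Put
\[
\beta(z)=\prod_{s=1}^q(1-\bar\zeta_sz),\qquad B(z)=\prod_{s=1}^q\frac{z-\zeta_s}{1-\bar\zeta_sz},\qquad h=\frac1q\sum_{s=1}^qP(\zeta_s,\cdot).
\]
Then $h$ is a smooth positive probability density on $\T$, and $zB'/B=qh$ there. For $N=q\ell$, let $\xi:\R\to\T$ be an $N$-periodic counterclockwise parametrization which carries Lebesgue measure on $[0,N)$ to $Nh\sigma$. The point $\xi(0)$ is arbitrary. Note that $|\xi'|\asymp1/N$, $|\xi''|\le C/N^2$, and $B(\xi(x))^\ell$ is a constant multiple of $e^{2\pi\ii x}$. Theorems \ref{T:order} and \ref{T:profile} use only $q=1$, where $\beta=h=1$ and $B(z)=z$.

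\begin{prop}\label{P:main}
Fix $\zeta_1,\dots,\zeta_q$ as above and an integer $K\ge1$. There is a constant $A$ such that the following holds for all large $N=q\ell$. Write $\Lambda=\log N$ and $\eta=\Lambda^{-1/5}$. Let $x_i=i+a_i$, $i\in\Z$, where $a_{i+N}=a_i$ and
\begin{enumerate}
\item[(i)] $|a_i|\le K/2$ and $x_{i+1}-x_i\ge1/\Lambda$ for all $i$;
\item[(ii)] any interval of length $\Lambda^A$ contains at most $\Lambda^3$ indices $i$ with $|a_i|>\eta$.
\end{enumerate}
Then a unitary matrix $V$ with eigenvalues $\xi(x_1),\dots,\xi(x_N)$ has a compression $V_E$ of codimension $K+3$ such that $\det(I-zV_E^*)$ is $\beta(z)^\ell$ times a polynomial of degree $O(N/\Lambda^2)$.
\end{prop}

Thus, up to $o(N)$ exceptions, the eigenvalues of $V_E$ are $\zeta_1,\dots,\zeta_q$, each repeated $\ell$ times. The hypotheses allow a gap $x_{i+1}-x_i=K+1$, and it is the coefficient $1$ of $K$ in the codimension that will match Lemma \ref{L:interlace}.

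\begin{proof}
We assume $A\ge16$ and choose its value in Step 6. The constants in Steps 1--4 depend only on $K$ and the $\zeta_s$. All error terms are uniform in $z\in\T$, in $\xi(0)$ and in the sequence $(x_i)$. When $z=\xi(x)$, sums over $i$ run over a period centered at $x$.

\smallskip
\emph{Step 1: interlacing sequences.} We define sequences $x_i^j=i+\frac j2+a_i^j$ for $0\le j\le K+1$, starting with $x^0_i=x_i$. Given $x^j$, choose $x_i^{j+1}$ in the interval
\[
\Big[x_i^j+\frac1{2\Lambda},\ x_{i+1}^j-\frac1{2\Lambda}\Big].
\]
Take its midpoint if $|a_i^j|,|a_{i+1}^j|\le\eta$, and otherwise take the point nearest to $i+\frac{j+1}2$. Gaps remain at least $1/\Lambda$, and
\[
\|a^{j+1}\|_\infty\le\max\Big\{\eta,\ \|a^j\|_\infty-\frac12+\frac1{2\Lambda}\Big\}.
\]
In particular $\|a^{K+1}\|_\infty\le\eta$. Call $i$ a \emph{defect} if $|a_{i'}|>\eta$ for some $i'\in[i,i+K+1]$. If $i$ is not a defect, then the midpoint is chosen at every step and $|a_i^j|\le\eta$ for all $j$. An interval of length $\Lambda^A$ contains $O(\Lambda^3)$ defects. Let
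\[
\cB=\{\xi(x):x\text{ is within }\Lambda^5\text{ of a defect}\}.
\]
Since $x_i^j-i$ is bounded, integration by parts gives, for $N$-periodic Lipschitz $F$,
\begin{equation}\label{E:koksma}
\Big|\sum_{i=1}^NF(x_i^j)-\int_0^NF\Big|\le C\int_0^N|F'|.
\end{equation}

\smallskip
\emph{Step 2: characteristic polynomials.} Put
\[
b_j(z)=\prod_{i=1}^N\big(1-z\overline{\xi(x_i^j)}\big),\qquad f_j=b_j/\beta^\ell,\qquad\phi_z(u)=\log\big(1-z\overline{\xi(u)}\big),\qquad\tau=1-\frac{\Lambda^4}N.
\]
By Poisson's formula, $\log f_j(z)=\sum_i\phi_z(x_i^j)-\int_0^N\phi_z$ for $z\in\D$. So \eqref{E:koksma} gives $N^{-C}\le|f_j|\le N^C$ on $\{|z|\le1-1/N\}$. Let $g$ be the Taylor polynomial of $f_{K+1}(\tau z)$ of degree $\lfloor N/\Lambda^2\rfloor$. By Cauchy's estimates the remainder is at most $N^Ce^{-\Lambda^2/2}$ on $\overline\D$. Hence $g(z)=(1+o(1))f_{K+1}(\tau z)$ there. In particular $g$ has no zeros in $\overline\D$, and $g(0)=1$.

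Let $z=\xi(x)$. For $j\le K$,
\[
\log\frac{f_{j+1}(\tau z)}{f_j(\tau z)}=\sum_i\Big[\phi_{\tau z}(x_i^{j+1})-\tfrac12\phi_{\tau z}(x_i^j)-\tfrac12\phi_{\tau z}(x_{i+1}^j)\Big].
\]
The first and second derivatives of $\phi_{\tau z}$ at $u$ are at most $C(\Lambda^4+|u-x|)^{-1}$ and $C(\Lambda^4+|u-x|)^{-2}$, respectively. The indices which are not defects give second differences, and contribute $O(\Lambda^{-4})$. The defects, grouped into intervals of length $\Lambda^A$, contribute $O(\Lambda^{-1}+\Lambda^{4-A})$. Therefore
\begin{equation}\label{E:slow}
f_j(\tau z)=(1+o(1))g(z),\qquad0\le j\le K+1.
\end{equation}

Let $t_j\le K+1$ be the distance from $x$ to the sequence $x^j$. Until the end of Step 4 we assume that all $t_j$ are positive; the final bounds extend to all of $\T$ by continuity. We claim that
\begin{equation}\label{E:modulus}
|f_j(z)/f_j(\tau z)|=\Lambda^{O(1)}t_j.
\end{equation}
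The function $F=\re(\phi_z-\phi_{\tau z})$ increases with $|z-\xi(u)|$, is at most $1$, and equals $\log(|u-x|/\Lambda^4)+O(1)$ for $|u-x|\le\Lambda^4$. Its truncation $\max\{F,-6\log\Lambda\}$ has total variation $O(\log\Lambda)$. It differs from $F$ only where $|u-x|\le C\Lambda^{-2}$, an interval containing at most one $x_i^j$. Passing from the truncation back to $F$ therefore adds $O(1)$ to the integral in \eqref{E:koksma} and $\log t_j+O(\log\Lambda)$ to the sum. This proves \eqref{E:modulus}.

\smallskip
\emph{Step 3: zero-free polynomials.} Apply Lemma \ref{L:quad} with $\lambda_i=\xi(x_i^j)$, $I_i=\xi([i,i+1))$ and $d=\lfloor N/\Lambda^{10}\rfloor$, and call the resulting polynomial $r_j$. Its weights are
\[
p_i=\frac{1+O(\Lambda^{-10})}{Nh(\lambda_i)}.
\]
Set also $r_{K+2}=\beta^\ell g$. Since $\zeta_1=0$, we have $\deg\beta^\ell\le N-\ell$. Thus all of $r_0,\dots,r_{K+2}$ have degree at most $N-d-1$, equal $1$ at the origin, and have no zeros in $\overline\D$.

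For $j\le K+1$ and $z\in\T$, define
\begin{equation}\label{E:H}
H_j(z)=1-\frac{zf_j'(z)}{Nh(z)f_j(z)}=1+\frac1{Nh(z)}\Big(\sum_i\frac1{1-\bar\lambda_iz}-\ell\sum_s\frac1{1-\bar\zeta_sz}\Big).
\end{equation}
The two terms in parentheses have real parts $N/2$ and $N(1+h(z))/2$, so $\re H_j=\frac12$. Let $\nu=\sum_i\delta_{\lambda_i}-Nh\sigma$. Taking radial limits of Cauchy integrals gives
\[
\sum_i\frac1{Nh(\lambda_i)(1-\bar\lambda_iz)}-H_j(z)=\frac1N\int\frac{1/h(w)-1/h(z)}{1-\bar wz}\,d\nu(w)=O(1/N),
\]
by \eqref{E:koksma} and the smoothness of the integrand. In the sum on the left, the term nearest to $x$ has modulus $\asymp1/t_j$. By the separation of the points, the other moduli add up to $O(\Lambda^2)$. Since $|H_j|\ge\frac12$, it follows that
\begin{equation}\label{E:Hsize}
\frac{t_j^{-1}+\Lambda^2}{C\Lambda^2}\le|H_j|\le C(t_j^{-1}+\Lambda^2),\qquad r_j=\big(1+O(\Lambda^{-8})\big)b_jH_j.
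\end{equation}
Together with \eqref{E:slow} and \eqref{E:modulus}, this gives
\begin{equation}\label{E:rsize}
\frac{r_j(z)}{r_{K+2}(z)}=(1+o(1))\frac{f_j(z)H_j(z)}{f_j(\tau z)},\qquad\Big|\frac{r_j(z)}{r_{K+2}(z)}\Big|=\Lambda^{O(1)}.
\end{equation}

We next show that
\begin{equation}\label{E:flat}
r_j(z)=(1+o(1))r_{K+2}(z)\qquad\text{if }z\notin\cB\text{ or }j=K+1.
\end{equation}
In either case $|a_i^j|\le\eta$ whenever $|i-x|\le\Lambda^5$. Define $f^\circ$ in the same way as $f_j$, but from the points $i+j/2$. Comparing zeros and values at $0$ shows that $f^\circ=1-\vartheta B^\ell$ for some $\vartheta\in\T$. Hence $f^\circ(\tau z)=1+o(1)$ and $f^\circ-z(f^\circ)'/(Nh)=1$ on $\T$.

The zeros of $f^\circ$ near $z$ have spacing $(2\pi+o(1))/(Nh(z))$. So one of the circles about $z$ of radius $1/(Nh(z))$ or $2/(Nh(z))$ stays at distance at least $1/(CN)$ from them. For $z'$ on that circle,
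\[
\frac{f_j(z')f^\circ(\tau z)}{f^\circ(z')f_j(\tau z)}=\exp\sum_i\int_{i+j/2}^{x_i^j}\frac{\xi'(u)(z'-\tau z)}{(\xi(u)-z')(\xi(u)-\tau z)}\,du.
\]
The $i$th integral is at most $C|a_i^j|\Lambda^4(1+|i-x|)^{-1}(\Lambda^4+|i-x|)^{-1}$ in modulus, so the exponent is $O(\eta\log\Lambda+1/\Lambda)=o(1)$. Since $f^\circ(z')=O(1)$, we get $f_j(z')/f_j(\tau z)=f^\circ(z')+o(1)$ on the circle. Cauchy's formula for the value and the derivative at $z$ now gives $f_j(z)H_j(z)/f_j(\tau z)=1+o(1)$, which proves \eqref{E:flat}.

\smallskip
\emph{Step 4: consecutive ratios.} Let $j\le K$. By interlacing, the boundary argument of $b_j/b_{j+1}$ takes just two values. It equals $\gamma-\frac\pi2$ on $\Omega=\bigcup_i\xi((x_i^j,x_i^{j+1}))$ and $\gamma+\frac\pi2$ off $\Omega$, for some $\gamma$. Its mean is zero, so $\gamma=\pi(\sigma(\Omega)-\frac12)$. A midpoint divides an interval into halves whose images differ in $\sigma$-measure by $O(N^{-2})$. Counting the defects, we get $\gamma=O(\Lambda^{3-A})$.

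List the zeros of $b_jb_{j+1}$ as $ze^{\ii\theta_1},\dots,ze^{\ii\theta_{2N}}$ with $0<\theta_1<\dots<\theta_{2N}<2\pi$. Since $(1-e^{-\ii\theta})^{-1}=\frac12-\frac\ii2\cot\frac\theta2$, formula \eqref{E:H} gives
\[
H_j-H_{j+1}=\pm\frac{\ii}{2Nh(z)}\sum_{i=1}^N\Big(\cot\frac{\theta_{2i-1}}2-\cot\frac{\theta_{2i}}2\Big),
\]
with the plus sign on $\Omega$ and the minus sign off it. Every term of the sum is positive. Put $t=\min\{t_j,t_{j+1}\}$, and recall that the points of $x^j$ and $x^{j+1}$ are at least $1/(2\Lambda)$ apart. The first or the last term alone then shows that $|H_j-H_{j+1}|\ge1/(C\Lambda t)$. Also $|H_jH_{j+1}|\le C\Lambda^4/t$ by \eqref{E:Hsize}. Because $\im(H_j\overline{H_{j+1}})=\frac12\im(H_j-H_{j+1})$, the signs above give
\[
\cos\arg\Big(e^{-\ii\gamma}\frac{b_jH_j}{b_{j+1}H_{j+1}}\Big)=\frac{|H_j-H_{j+1}|}{2|H_jH_{j+1}|}\ge\frac1{C\Lambda^5}.
\]
This is much larger than $|\gamma|$ and the relative error in \eqref{E:Hsize}.

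Write $\varrho_j=r_j/r_{j+1}$ for $0\le j\le K+1$. Combining the last bound with \eqref{E:rsize} and \eqref{E:flat}, we find $C_0\ge1$, independent of $A$, such that
\begin{equation}\label{E:chain}
|\varrho_j|\le\Lambda^{C_0}\ \text{ and }\ \re\varrho_j\ge\Lambda^{-C_0}\ \text{ on }\T,\qquad\varrho_j=1+o(1)\ \text{ on }\T\setminus\cB.
\end{equation}

\smallskip
\emph{Step 5: a polynomial peaking on $\cB$.} Let $\epsilon=\Lambda^{-(A-15)/4}$ and let $\Sigma=\{te^{\ii\theta}:0\le t\le1,\ |\theta|\le\pi/4\}$. There is a polynomial $\psi$ of degree $O(N/\Lambda^{11})$ with
\begin{equation}\label{E:peak}
\psi(0)=0,\qquad\operatorname{dist}(\psi,\Sigma)=O(\epsilon)\ \text{ on }\overline\D,\qquad\psi=1+O(\epsilon)\ \text{ on }\cB.
\end{equation}
If there are no defects, take $\psi=0$. Otherwise let $\tau_1=1-\Lambda^{12}/N$ and
\[
\Psi(z)=\frac{\Lambda^{12}}{N\epsilon^2}\sum_{\text{defects }i\in[1,N]}\frac{\xi(i)+\tau_1z}{\xi(i)-\tau_1z}.
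\]
Then $\re\Psi>0$ on $\{|z|<1/\tau_1\}$, $\re\Psi\ge1/(C\epsilon^2)$ on $\cB$, and $\Psi(0)\le C\Lambda^{15-A}\epsilon^{-2}=C\epsilon^2$. The function $(1+\Psi^{-1/2})^{-1}$ maps $\{|z|<1/\tau_1\}$ into $\Sigma$, is $1+O(\epsilon)$ on $\cB$, and is $O(\epsilon)$ at $0$. Its Taylor polynomial of degree $\lceil2N/\Lambda^{11}\rceil$ approximates it within $1/N$ on $\overline\D$. Deleting the constant term of that polynomial gives $\psi$.

\smallskip
\emph{Step 6: the admissible polynomial.} Let $\Gamma_{K+2}=\Lambda^{C_0}$ and $\Gamma_j=\Gamma_{j+1}^{10}$. Now fix $A$ so large that $\epsilon\le1/\Gamma_0$. Put $Q_{K+2}(z,w)=r_{K+2}(z)$ and, for $j=K+1,\dots,0$,
\begin{equation}\label{E:rec}
Q_j(z,w)=\big(1+\Gamma_{j+1}^7(1-w)\psi(z)\big)Q_{j+1}(z,w)+w\big(r_j(z)-r_{j+1}(z)\big).
\end{equation}
Since $\psi$ and $r_j-r_{j+1}$ vanish at $0$, each $Q_j$ is a polynomial in $z$ and $zw$. Moreover,
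\begin{equation}\label{E:slices}
Q_j(z,1)=r_j(z),\qquad Q_j(z,0)=\beta(z)^\ell g(z)\prod_{i=j+1}^{K+2}\big(1+\Gamma_i^7\psi(z)\big).
\end{equation}
By \eqref{E:peak}, the last expression has no zeros in $\overline\D$ and equals $1$ at $0$. We prove by downward induction that for $(z,w)\in\T\times\overline\D$,
\begin{equation}\label{E:induct}
\Gamma_j^{-1}\le|Q_j/r_j|\le\Gamma_j,\qquad\text{and}\qquad|Q_j/r_j|\ge2^{j-K-2}\ \text{ if }z\notin\cB.
\end{equation}
This is trivial for $j=K+2$. Assume it for $j+1$, and write $\Gamma=\Gamma_{j+1}$, $M=\Gamma^7$ and $X=Q_{j+1}/r_{j+1}$. Then $\epsilon\le\Gamma^{-10}$, $\Gamma^{-1}\le\re\varrho_j\le|\varrho_j|\le\Gamma$, and
\[
Y:=\varrho_jQ_j/r_j=\big(1+M(1-w)\psi\big)X+w(\varrho_j-1).
\]
Clearly $|Y|\le C\Gamma^8$, which gives the upper bound in \eqref{E:induct}.

Suppose $z\notin\cB$. Since $\re(1-w)\ge0$, the number $M(1-w)\psi$ is within $o(1)$ of the sector $\{|\arg|\le3\pi/4\}$, whose distance from $-1$ is $2^{-1/2}$. As $\varrho_j=1+o(1)$, we obtain
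\[
|Q_j/r_j|\ge(2^{-1/2}-o(1))2^{j-K-1}\ge2^{j-K-2}.
\]

Suppose $z\in\cB$. Then
\[
Y=\big(1+M(1-w)\big)X+w(\varrho_j-1)+O(\Gamma^{-2}).
\]
If $M|1-w|\ge3\Gamma^2$, the first term has modulus at least $3\Gamma$ and the second at most $\Gamma+1$, so $|Y|\ge1$. Otherwise $|1-w|\le3\Gamma^{-5}$. As a function of $w$, $X$ is a polynomial of degree at most $K+1$, bounded by $\Gamma$ on $\overline\D$ and equal to $1$ at $w=1$. Hence $X=1+O(\Gamma^{-4})$, and
\[
\re Y=M\re(1-w)+\re\varrho_j+O(\Gamma^{-2})\ge\frac1{2\Gamma}.
\]
In both cases $|Q_j/r_j|\ge\frac12\Gamma^{-2}$, which completes the induction.

Thus $Q_0$ is admissible. It has $\deg_wQ_0\le K+2$ and
\[
\deg_zQ_0\le N-d-1+(K+2)\deg\psi\le N-K-3.
\]
Since $\re(r_0/b_0)=\frac12$ on $\T$, Lemma \ref{L:realize} with $k=K+3$ and \eqref{E:slices} give the proposition.
\end{proof}

It remains to find such sequences inside the spectrum of $U$.

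\begin{lemma}\label{L:classes}
Fix $\zeta_1,\dots,\zeta_q$ and $K$ as above, and fix $c\in(0,\infty)$ and $\delta>0$ with $\delta\max h<\Phi(c)$. Let $L=\lceil(c\sqrt{\log n}+1)/K\rceil$, and let $N$ be the largest multiple of $q$ with $LN\le\delta n$. With high probability, the spectrum of $U$ contains $L$ disjoint classes of $N$ eigenvalues, each satisfying the hypotheses of Proposition \ref{P:main}.
\end{lemma}

\begin{proof}
Put $\rho=\delta\max h$, $\kappa=c\sqrt{\log n}$ and $\kappa_0=(\log n)^{1/4}$. We work on the events of Lemma \ref{L:cue}(b), (d) and (e), with $\epsilon=c/K$ in (b) and exponent $A+1$ in (e). Identify $\T$ with $\R/LN\Z$ through $y\mapsto\xi(y/L)$. An interval of length $s$ in the variable $y$ corresponds to an arc with $s\le\rho|I|$. It therefore contains at least $s-\kappa$ eigenvalues, and at least $s-\kappa_0$ unless it is sparse.

Let $S$ be the union of the sparse arcs. To each $l\in\Z/LN\Z$ assign the window $[l-R_l,l+R_l]$, where
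\[
R_l=\max\Big\{\frac{\kappa_0+1}2,\ \frac{\kappa+1}2-\operatorname{dist}(l,S)\Big\}.
\]
We claim that distinct eigenvalues can be chosen, one from each window. By Hall's theorem, it suffices to show that each component of a union of windows contains at least as many eigenvalues as windows. For the whole circle this holds because $LN\le n$. If the component is a sparse interval of length $s$, then every window in it has $R_l=(\kappa+1)/2$, so there are at most $s-\kappa$ of them. If it is not sparse, there are at most $s-\kappa_0$. This proves the claim.

Among all such choices, lifted to sequences with $|y_l-l|\le R_l$ and $y_{l+LN}=y_l+LN$, take one minimizing $\sum_{l=1}^{LN}(y_l-l)^2$. Both $l-R_l$ and $l+R_l$ are nondecreasing. If $y_l>y_{l+1}$, exchanging these two values would thus respect the windows and decrease the sum. Hence $(y_l)$ is increasing.

For each $p\in\{0,\dots,L-1\}$, form the class $x_i=(y_{p+iL}-p)/L$, with $\xi$ replaced by $\xi(\cdot+p/L)$. Then $|x_i-i|\le(\kappa+1)/(2L)\le K/2$. The closed arc between consecutive members of a class contains more than $L$ eigenvalues, so it has $|I|>1$ by (b). Hence $x_{i+1}-x_i\ge1/(CL)\ge1/\log N$, and (i) holds.

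If $p+iL$ is at distance more than $\kappa$ from $S$, then $|x_i-i|\le(\kappa_0+1)/(2L)\le(\log N)^{-1/5}$. An interval of indices of length $\log^AN$ corresponds to an arc of length $O(L\log^An)=o(\log^{A+1}n)$. By (e), only $O(\log^2n)$ of its indices have $p+iL$ within $\kappa$ of $S$. This gives (ii).
\end{proof}

Each class determines a direct summand of $U$. Applying Proposition \ref{P:main} to $j\le L$ of these summands, and leaving the rest of $U$ unchanged, gives a compression of codimension $j(K+3)$. We may then increase the codimension freely: by Schur's triangularization theorem, any sub-multiset of the eigenvalues of a compression is the spectrum of a smaller compression. In particular,
\begin{equation}\label{E:mono}
Z_{n,k'}\ge\min\{Z_{n,k},\,n-k'\}\qquad\text{for }k'\ge k.
\end{equation}
Testing against $(1-|z|)_+$ and using \eqref{E:mualpha} also gives
\begin{equation}\label{E:lower}
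\Delta_{n,k}\ge\frac{Z_{n,k}}{n-k}-\min\big\{\tfrac13,\,2\sqrt{k/n}\big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:set}]
The set $\cM_c$ is weakly compact, because $P(\cdot,w)\mathbf 1_\D$ is lower semicontinuous on $\overline\D$.

We first show that every $\hat\mu_E$ is close to $\cM_c$. If $c<\infty$, use \eqref{E:upper2} with a minimizer $\rho$ in the definition of $\Phi(c)$, and with $1/t$ slightly larger than $\sqrt{J(\rho)}$. This gives a deterministic sequence $\epsilon_n\to0$ such that, with high probability, $\max P_E\le\Phi(c)+\epsilon_n$ for all $E$ of codimension $k$. Consider any sequence of matrices satisfying this bound (when $c<\infty$) and Lemma \ref{L:cue}(a). Let $\nu$ be a subsequential weak limit of measures $\hat\mu_E$ along it. By \eqref{E:bal}, $\int\omega_\zeta\,d\nu=\sigma$. If $c<\infty$, then $\int\chi(\zeta)P(\zeta,w)\,d\nu\le\Phi(c)$ for every continuous $\chi:\D\to[0,1]$ of compact support, so $\nu\in\cM_c$. If $c=\infty$, the function $w\mapsto\int_\D P(\zeta,w)\,d\nu$ is lower semicontinuous and at most $1$ almost everywhere, hence everywhere, and again $\nu\in\cM_c$. By compactness, $\max_Ed_{BL}(\hat\mu_E,\cM_c)\to0$ in probability. Since $\cM_0=\{\sigma\}$, this settles the case $c=0$.

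Now let $c>0$. Any $\nu\in\cM_c$ equals $\sigma+\int(\delta_\zeta-\omega_\zeta)\,d\nu_0(\zeta)$, where $\nu_0=\nu|_\D$. Restrict $\nu_0$ to $\{|\zeta|\le1-\epsilon\}$, multiply it by $1-\epsilon$, and approximate the result on that disc by finitely many equal atoms, one of them at $0$. The Poisson kernel is uniformly continuous there. It follows that the measures
\begin{equation}\label{E:dense}
\frac\delta q\sum_{s=1}^q\delta_{\zeta_s}+(1-\delta h)\sigma,\qquad\zeta_1=0,\quad0<\delta\max h<\Phi(c),
\end{equation}
are dense in $\cM_c$. By compactness, it suffices to approximate one fixed such measure with high probability.

Choose $c'<c$ with $\delta\max h<\Phi(c')$, and then $K$ with $(1+3/K)c'<c$. Apply Lemma \ref{L:classes} with $c'$, and compress all $L$ classes. The codimension is $L(K+3)\le k$ for large $n$. Since $LN\sim\delta n$, the compressed summands contribute the first term of \eqref{E:dense} to the limiting spectral measure. By hypothesis (i) and Lemma \ref{L:cue}(a), the unused eigenvalues of $U$ contribute $(1-\delta h)\sigma$. Discarding $o(n)$ eigenvalues makes the codimension exactly $k$ without changing the limit.
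\end{proof}

\begin{proof}[Proof of Theorem \ref{T:order}]
For $k\le\sqrt{\log n}$, the upper bound follows from \eqref{E:upper1} and \eqref{E:upper2} with $\rho=0$ and $t=\frac12$. For larger $k$, use $\Delta_{n,k}\le2$.

For the lower bound, Lemma \ref{L:cue}(d) shows that with high probability all gaps in the spectrum of $U$ have length $O(\sqrt{\log n})$. Apply Lemma \ref{L:quad} to the whole spectrum, and then Lemma \ref{L:realize} with $Q=r$ and $k=1$. This gives $Z_{n,1}\ge n/(C\sqrt{\log n})$.

Next apply Lemma \ref{L:classes} with $q=K=1$, $\delta=\frac34$, and a fixed $c$ with $\Phi(c)>\frac34$. Then $L\asymp\sqrt{\log n}$, and with high probability $Z_{n,4j}\ge jn/(2L)$ for all $1\le j\le L$. By \eqref{E:mono},
\[
Z_{n,k}\ge\frac{kn}{C\sqrt{\log n}}\quad\text{for }k\le4L,\qquad Z_{n,k}\ge\frac{n-k}2\quad\text{for }k\ge4L.
\]
The lower bound now follows from \eqref{E:lower}.
\end{proof}

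\begin{proof}[Proof of Theorem \ref{T:profile}]
We first compute $\Phi$ on $[0,1/\sqrt2]$. Fix $s>0$ and apply Lemma \ref{L:szego} to
\[
f(e^{2\pi\ii x/n})=\sqrt{(s^2/4-x^2)_+},\qquad|x|\le n/2.
\]
Here $n\int f\,d\sigma=\pi s^2/8$ and $\max f=s/2$. With $J_1$ denoting the Bessel function,
\[
\lim_{n\to\infty}v(f)=\frac1{4\pi^2}\int_\R|y|\Big(\frac{\pi sJ_1(sy/2)}{2y}\Big)^2dy=\frac{s^2}{16}.
\]
If the support of $f$ contains at most $\rho s$ eigenvalues, then $\sum_jf(\lambda_j)\le\rho s^2/2$. Letting $n\to\infty$ and using \eqref{E:TV}, we get
\[
\P[\mathcal S_s\le\rho s]\le\exp\big\{-s^2(\pi/\sqrt8-\sqrt2\rho)^2\big\}\qquad\text{for }\rho\le\pi/4.
\]
So $\sqrt{J(\rho)}\ge\pi/\sqrt8-\sqrt2\rho$ on $[0,1]$, with equality at $\rho=0$. Hence $\Phi(c)=\pi c/\sqrt8$ for $c\le1/\sqrt2$.

Now put $c_n=k/\sqrt{\log n}$. Since $\Phi(c_n)\asymp\min\{1,c_n\}$, the error terms in \eqref{E:upper1} and \eqref{E:lower} are $o(\Phi(c_n))$. It therefore suffices to show, for each $\epsilon\in(0,1)$, that with high probability
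\[
\max_E\int P_E\,d\sigma\le(1+\epsilon)\Phi(c_n)\qquad\text{and}\qquad Z_{n,k}\ge(1-\epsilon)n\Phi(c_n).
\]
Passing to subsequences, we may assume that $c_n\to c\in[0,\infty]$.

For $c=\infty$, the first inequality holds because $\int P_E\,d\sigma\le1$. For $c<\infty$ it follows from \eqref{E:upper2}: take a minimizer $\rho$ in the definition of $\Phi(c)$, which is $\rho=0$ when $c=0$, and take $1/t$ slightly larger than $\sqrt{J(\rho)}$.

For the second inequality we use Lemma \ref{L:classes} with $q=1$. If $c>0$, take $\delta=(1-\epsilon/2)\Phi(c)$, and choose $c'$ and $K$ as in the proof of Theorem \ref{T:set}. Compressing all classes gives $(\delta-o(1))n$ zero eigenvalues in codimension at most $k$, and \eqref{E:mono} applies.

If $c=0$, use the lemma with $\frac12$ in place of $c$ and with $\delta=(1-\epsilon/2)\Phi(\frac12)$. Then
\[
N\sim\Big(1-\frac\epsilon2\Big)\frac{\pi Kn}{\sqrt{8\log n}}.
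\]
Compress $\lfloor k/(K+3)\rfloor\le L$ of the classes. Since $k\to\infty$, this and \eqref{E:mono} give
\[
Z_{n,k}\ge(1-o(1))\Big(1-\frac\epsilon2\Big)\frac K{K+3}\,n\Phi(c_n).
\]
Choosing $K$ large completes the proof.
\end{proof}

\end{document}
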